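# From one index to any number: Optimal regression checks against projection pursuit alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study checks of a linear regression with a fixed number $q\ge 2$ of regressors. The regressors lie in a cube and have an unknown density bounded away from zero and infinity. The errors have a bounded conditional variance. The alternatives are sums of $J$ single-index functions with unknown directions, and the Hölder norms of order $s$ of the links have a bounded sum. We determine the minimax $L^2$ separation rate, up to constants, for every $s>0$ and every sequence $J=J_n\le\infty$. When $s>1/4$, the rate stops depending on $J$ once $J$ reaches $n^{(q-1)/(4s+2q-1)}$. It then equals $n^{-(4s+q-1)/(8s+4q-2)}$, which is faster than $n^{-1/4}$ for every $q$. When $s\le 1/4$, any number of indices can be detected at the same rate as one. We also determine the exact cost of not knowing $s$. These rates are attained by a conservative omnibus test that does not use $J$ and detects directional local alternatives at the parametric rate.

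Keywords: Dimensionality, Minimax testing, Projection pursuit.

AMS classification: Primary 62G10; Secondary 62G08, 62C20.

## 1 Introduction

A check of a parametric regression should detect departures that the analyst did not anticipate. The smoothing tests of Härdle and Mammen (1993) and Zheng (1996) do so, but they lose power quickly as the number $q$ of regressors grows. If the departure is only known to have smoothness $s$, this loss is unavoidable. For large enough $s$, the smallest $L^2$ distance detectable uniformly from $n$ observations has order $n^{-2s/(4s+q)}$, see Horowitz and Spokoiny (2001) and Guerre and Lavergne (2002).

Lavergne and Patilea (2006) proposed to smooth the residuals along each linear index $X'\beta$ and to integrate over $\beta$. Their main result states that the test, with bandwidth $h\to0$, detects an alternative $r_n\delta(X)$ of fixed shape $\delta$ when $r_n^2nh^{1/2}\to\infty$, a condition free of $q$. For such alternatives $r_n^2n\to\infty$ is enough with the tests of Bierens and Ploberger (1997), Escanciano (2006), and Li and Zhu (2017). Recent projection tests include those of Tan, Tang and Zhu (2026) and Takeishi (2026).

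A result for each fixed $\delta$ does not give power uniformly over a class of shapes. Lavergne and Patilea (2008) obtained a nearly optimal uniform rate against alternatives with one index, and Sang, Lin and Zhu (2026) obtained minimax rates under kernel source conditions. We are not aware of an earlier determination of the testing rate for sums of an arbitrary number of smooth single-index functions.

Our aim is to find this rate. We consider departures of the projection pursuit form of Friedman and Stuetzle (1981),
$$\delta(x)=\sum_{j=1}^J g_j(x'\beta_j),\qquad \sum_{j=1}^J\|g_j\|_{(s)}\le L, \tag{1.1}$$
where $\|\cdot\|_{(s)}$ is a Hölder norm. The unit vectors $\beta_j$ are arbitrary, and $J$ may grow with $n$ or be unrestricted. As $J$ and $L$ vary, these functions are dense in $L^2$. We take a linear null model, a fixed $q\ge2$, a design density on $[0,1]^q$ bounded away from zero and infinity, and a bounded conditional variance. For $s>1/4$, we show that the squared minimax separation rate is
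$$\bar J^{\frac{4s-1}{4s+1}}\left(\frac{\sqrt{1+\ln (J_*/\bar J)}}{n}\right)^{\frac{4s}{4s+1}},\qquad \bar J=\min(J,J_*),\quad J_*=n^{\frac{q-1}{4s+2q-1}}. \tag{1.2}$$
If $s$ is unknown, the only change is that $J_*$ is multiplied by an explicit power of $\ln\ln n$. For $s\le1/4$, the squared rate is $(\sqrt{\ln n}/n)^{4s/(4s+1)}$ for all $J$. The upper and lower bounds match up to constants, which may depend on $q$.

The closest earlier results concern sparse additive signals in Gaussian white noise, see Ingster and Lepski (2003), Gayraud and Ingster (2012), and especially Kotekal and Gao (2023). The logarithm in (1.2) has the same origin as theirs and goes back to Baraud (2002). In those problems the candidate components are given and orthogonal. Here the directions form a continuum, the number of distinguishable directions depends on the frequency, and components can cancel each other. Moreover, the design and the error law are unknown. In estimation, it is well known that convex hulls of single-index functions admit exponents bounded away from zero in all dimensions, see Barron (1994) and Parhi and Nowak (2021).

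We borrow several tools. Our grouping of frequencies by direction is related to ridgelets (Candès, 2003). Varying the threshold with the resolution follows Lepski and Spokoiny (1999), and the iterated logarithm in adaptive testing was discovered by Spokoiny (1996). Learning an instrument on one subsample and testing it on another is done for instance by Janková, Shah, Bühlmann and Samworth (2020). We also use the median-of-means device (Nemirovsky and Yudin, 1983) and unbiased estimation of powers, as in Lepski, Nemirovski and Spokoiny (1999). The lower bounds apply the mixture method (Ingster and Suslina, 2003) to nearly orthogonal ridge functions of the kind used by Siegel and Xu (2021).

Section 2.1 establishes the lemma behind our approach, and Section 2.2 constructs the test. Section 2.3 gives its level and power, and Section 2.4 shows that the rates cannot be improved. Section 3 discusses limitations and special cases. The remaining proofs are in the Appendix.

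## 2 Methods and results

### 2.1 The dimension-reduction principle

We write $\|\cdot\|$ for the Euclidean or operator norm and $|\cdot|_\infty$ for the maximum norm. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to Lebesgue measure on $[0,1]^q$. Constants $C$ may change from line to line. They never depend on $n$, $J$, or the resolution level. If $a$ is the largest integer strictly below $s$ and $g:\mathbb R\to\mathbb R$, let
$$\|g\|_{(s)}=\sum_{i=0}^a\|g^{(i)}\|_\infty+\sup_{y\ne z}\frac{|g^{(a)}(y)-g^{(a)}(z)|}{|y-z|^{s-a}}.$$
Let $\mathcal G(s,L,J)$ be the set of functions (1.1) on $[0,1]^q$. Let $\mathcal G(s,L,\infty)$ be the uniform closure of the union of these sets over finite $J$.

The Fourier transform of a single-index function lies on a line. To use this fact up to the boundary of the cube, we work on boxes that shrink near the boundary. Fix an infinitely differentiable $w$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}w^2(\cdot-i)=1$, and let $\Phi(y)=\log_2\{y/(1-y)\}$. For $\nu\in\mathbb Z^q$, set
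$$w_\nu(x)=\prod_{j=1}^q w(\Phi(x_j)-\nu_j),\quad Q_\nu=\prod_{j=1}^q\Phi^{-1}([\nu_j-1,\nu_j+1]),\quad \pi_\nu=\prod_{j=1}^q(1+|\nu_j|)^{-2}.$$
The volume of $Q_\nu$ satisfies $|Q_\nu|\le C2^{-\sum_j|\nu_j|}$. Let $T_\nu$ be the coordinatewise increasing affine map from $[0,1]^q$ onto $Q_\nu$. For $\omega\in\mathbb Z^q$, define
$$\varphi_{\nu\omega}(x)=|Q_\nu|^{-1/2}w_\nu(x)\,(\cos+\sin)(2\pi\omega'T_\nu^{-1}x).$$
The functions $(\cos+\sin)(2\pi\omega'y)$ form an orthonormal basis on the cube, and $\sum_\nu w_\nu^2=1$. This gives the identity below, and the inequality follows by duality:
$$\sum_{\nu,\omega}\langle g,\varphi_{\nu\omega}\rangle^2=\|g\|_2^2,\qquad \Big\|\sum_{\nu,\omega} c_{\nu\omega}\varphi_{\nu\omega}\Big\|_2\le\|c\|. \tag{2.1}$$

Put $k_{l\nu}=2^{l+1}\pi_\nu$. Each pair $(\nu,\omega)$ has a unique *level* $l\ge0$ such that $k_{l\nu}/2\le1+|\omega|_\infty<k_{l\nu}$. For given $l$ and $\nu$, we partition these pairs into *blocks* according to direction. The pair with $\omega=0$ forms a block by itself. For $\omega\neq0$, let $j$ be the first coordinate with $|\omega_j|=|\omega|_\infty$. Two pairs are in the same block if they have the same $j$ and the same integer vector $\lfloor k_{l\nu}\,\omega/\omega_j\rfloor$.

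Denote the set of these blocks by $\mathcal B_{l\nu}$, and let $\mathcal B_l=\bigcup_\nu\mathcal B_{l\nu}$. Let $B_l^+$ be the set of all pairs of level at most $l$. Within a block, $\omega_j$ determines $\omega$. Moreover, $|\mathcal B_{l\nu}|\le Ck_{l\nu}^{q-1}$ and $\sum_\nu\pi_\nu^{q-1}<\infty$. Hence, with $N_l=2^{l(q-1)}$,
$$|B|\le2^{l+2}\ \text{ for }B\in\mathcal B_l,\qquad |\mathcal B_l|\le CN_l,\qquad |B_l^+|\le C2^{lq}. \tag{2.2}$$
A block thus has the size of a univariate smoothing problem. For any set $B$ of pairs, write $\|g\|_B^2=\sum_{(\nu,\omega)\in B}\langle g,\varphi_{\nu\omega}\rangle^2$.

**Lemma 2.1** *(i) If $0<\underline f\le f\le\bar f$ and $\delta\in L^2$, then*
$$\int\delta^2f\le(\bar f+1/\underline f)\sum_l\sum_{B\in\mathcal B_l}\min(\|\delta\|_B,\|\delta f\|_B)^2 .$$
*(ii) If $\delta\in\mathcal G(s,L,J)$ and $0<r\le1$, then, with $C=C(q,s,L,r)$ and $\infty^0=1$,*
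$$\sum_{B\in\mathcal B_l}\|\delta\|_B^r\le CJ^{1-r}2^{-lsr}.$$
*(iii) If $\delta\in\mathcal G(s,L,\infty)$ and $s\le1/4$, then for all $\tau>0$,*
$$\sum_l\sum_{B\in\mathcal B_l}\min(\|\delta\|_B,\tau2^{l/4})^2\le C\tau^{8s/(4s+1)}.$$

When $f$ is the design density, the data provide estimates of the coefficients of $\delta f$, which need be neither smooth nor of the form (1.1). Part (i) lets us use the structure of $\delta$ nonetheless. Parts (ii) and (iii) say that $\delta$ is concentrated on few blocks.

**Proof.** (i) Let $\Delta=\int\delta^2f$, $a_B=\|\delta\|_B$, $b_B=\|\delta f\|_B$, and $c=\bar f+1/\underline f$. By (2.1), $\Delta\le\sum a_Bb_B$ and $\sum(a_B^2+b_B^2)\le c\Delta$. It remains to use $ab\le(a^2+b^2)/(2c)+c\min(a,b)^2/2$.

By Fatou's lemma, we may assume in (ii) and (iii) that $\delta$ is a nonzero finite sum. Put $L_j=\|g_j\|_{(s)}$, and let $d(\beta,\gamma)=\min_\pm\|\beta\pm\gamma\|$ be the distance between two directions. Lemma A.1 in the Appendix provides unit vectors $\beta_B$ and $\gamma_{j\nu}$ with the following property. For $B\in\mathcal B_{l\nu}$, $D_{Bj}=1+k_{l\nu}d(\beta_B,\gamma_{j\nu})$, and any $M>0$,
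$$a_B\le C_\nu2^{-ls}\sum_jL_jD_{Bj}^{-M},\qquad \sum_{B\in\mathcal B_{l\nu}}D_{Bj}^{-q}\le C . \tag{2.3}$$
Here $C_\nu=C(q,s,M)|Q_\nu|^{1/2}\pi_\nu^{-s}$, so that $\sum_\nu C_\nu^r<\infty$ for all $r>0$.

(ii) Take $M=q/r$ in (2.3). Then use the subadditivity of $x\mapsto x^r$ and $\sum_jL_j^r\le J^{1-r}L^r$.

(iii) By (ii) with $r=1$, level $l$ contributes at most $C\min(\tau2^{l(1/4-s)},2^{-2ls})$. For $s<1/4$, summing the two geometric series gives the result.

For $s=1/4$, fix $\nu$, take $M=2q$, and define
$$\mu_l(\beta)=\sum_jL_j\{1+k_{l\nu}d(\beta,\gamma_{j\nu})\}^{-2q},\qquad x_l(\beta)=\frac{C_\nu\mu_l(\beta)}{\tau2^{l/2}},\qquad F(x)=\min(x,1/x)^{1/2}.$$
Since $\min(x,1)^2\le xF(x)$, we have $\min(a_B,\tau2^{l/4})^2\le\tau C_\nu\mu_l(\beta_B)F(x_l(\beta_B))$. By the triangle inequality for $d$, the ratio $x_l(\beta_B)/x_l(\gamma_{j\nu})$ lies between $D_{Bj}^{-2q}$ and $D_{Bj}^{2q}$. Hence $F(x_l(\beta_B))\le D_{Bj}^qF(x_l(\gamma_{j\nu}))$ for each $j$, and (2.3) yields
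$$\sum_{B\in\mathcal B_{l\nu}}\min(a_B,\tau2^{l/4})^2\le C\tau C_\nu\sum_jL_jF(x_l(\gamma_{j\nu})).$$
As $x_{l+1}\le2^{-1/2}x_l$, we have $\sum_lF(x_l(\gamma_{j\nu}))\le C$. Summing over $l$ and $\nu$ gives the bound $C\tau$. ■

### 2.2 The test

Let $Z=(1,X')'$ and $m(x)=\mathbb E(Y|X=x)$. The null hypothesis is
$$H_0:\ m(X)=Z'\theta_0\quad\text{for some }\theta_0\in\mathbb R^{1+q}.$$
For convenience the sample has size $4n$, and we divide it into parts $\mathcal S_1,\dots,\mathcal S_4$ of size $n$. Splitting a part into $R$ groups means forming $R$ disjoint groups of size $\lfloor n/R\rfloor$. We always have $R=O(\ln n)$, so this size is at least $n/(2R)$ for large $n$. We use the levels $0\le l\le l_n=\lceil2\log_2n\rceil$ and the convention $0/0=0$.

*Step 1: residuals.* Compute the least-squares estimator $\widehat\theta$ on $\mathcal S_1$, and let $U=Y-Z'\widehat\theta$.

*Step 2: one instrument for each direction.* Let $\widehat c_{\nu\omega}$ be the average of $U\varphi_{\nu\omega}(X)$ over $\mathcal S_2$. For $B\in\mathcal B_l$ and for $B=B_l^+$, let $\widehat c_B$ be the vector of these averages indexed by $B$, and put
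$$\xi_B=\|\widehat c_B\|^{-1}\sum_{(\nu,\omega)\in B}\widehat c_{\nu\omega}\varphi_{\nu\omega}.$$

*Step 3: combining directions.* For each integer $1\le p\le l$, split $\mathcal S_3$ into $2p-1$ groups. For $B\in\mathcal B_l$, let $v_B$ be the product of the $2p-1$ group means of $U\xi_B(X)$. Put
$$\xi_{l,p}=\|v\|^{-1}\sum_{B\in\mathcal B_l}v_B\xi_B .$$
With $p=1$, this adds up squared correlations over directions, in the spirit of the integral of Lavergne and Patilea (2006). Larger values of $p$ favor the strongest directions. By (2.1), every instrument satisfies $\|\xi\|_2\le1$.

*Step 4: decision.* Fix $\alpha\in(0,1)$ and an integer $l_0\ge0$, which may depend on $n$. The default is $l_0=0$. Define
$$t_l=\big\lceil\ln(16/\alpha)+2\ln\{2+\min(l,|l-l_0|)\}\big\rceil ,$$
$$R(\xi_{B_l^+})=t_l,\qquad R(\xi_B)=t_l+\lceil\ln|\mathcal B_l|\rceil\ \text{ for }B\in\mathcal B_l,\qquad R(\xi_{l,p})=t_l+p .$$
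For each instrument $\xi$, split $\mathcal S_4$ into $R(\xi)$ groups. Call $\xi$ *significant* if at least half of the group means of $U\xi(X)$ exceed $10\{R(\xi)\widehat\Lambda/n\}^{1/2}$ in absolute value. We reject $H_0$ if some instrument is significant.

It remains to define the scale $\widehat\Lambda$. Divide the cube into $M_n=\lfloor n^{1/(5q)}\rfloor^q$ congruent cubes $I$. For a nonnegative variable $V$, put
$$\mathcal M(V)=\max_I\frac{M_n}{n}\sum_{i\in\mathcal S_2}\min(V_i,M_n)\,\mathbb I(X_i\in I).$$
Let $\widehat A$ be the average of $ZZ'$ over $\mathcal S_1$, and let $A_0$ be the expectation of $ZZ'$ under the uniform law. We take
$$\widehat\Lambda=4\alpha^{-1}\,\mathcal M(1)\,\mathcal M(U^2)\operatorname{tr}(\widehat A^{-1}A_0).$$

### 2.3 Asymptotic analysis

**Assumption D** *(a) The observations are independent copies of $(Y,X)$, with $\mathbb EY^2<\infty$. (b) $X$ has a bounded density $f$ on $[0,1]^q$, and $q\ge2$ is fixed. (c) The function $\sigma^2(x)=\operatorname{Var}(Y|X=x)$ is bounded, and $\mathbb E\sigma^2(X)>0$.*

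Neither $f$ nor $\sigma^2$ needs to be continuous, and no moment beyond the second is required. For uniform statements we fix $0<\underline f\le1\le\bar f$ and $\bar\sigma>0$. We then let $\mathcal P$ be the set of laws satisfying Assumption D with $\underline f\le f\le\bar f$ and $\sigma^2\le\bar\sigma^2$.

**Theorem 2.2** *Under Assumption D and $H_0$, $\limsup_n\mathbb P(\text{reject})\le\alpha$. If $\widehat\Lambda$ is replaced by the constant $3(q+1)\bar f^2\bar\sigma^2/(\alpha\underline f)$, this holds uniformly over the null laws in $\mathcal P$.*

Consider next the directional alternatives
$$H_{1n}:\ m(X)=Z'\theta_0+r_n\delta(X),\qquad \mathbb E[Z\delta(X)]=0,\quad 0<\mathbb E\delta^2(X)<\infty,$$
where $f$, $\sigma^2$ and $\delta$ are fixed and $r_n>0$ is bounded.

**Theorem 2.3** *Under Assumption D, the test is consistent against $H_{1n}$ whenever $r_n^2n\to\infty$.*

Taking $r_n=1$ shows that the test is omnibus. Its directional rate is that of integrated conditional moment tests.

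We now turn to uniform power. Let $\mathcal H(s,L,J,\rho)$ be the set of laws in $\mathcal P$ such that $m$ is the sum of an affine function and an element of $\mathcal G(s,L,J)$, and
$$\inf_\theta\mathbb E\{m(X)-Z'\theta\}^2\ge\rho^2 .$$
For $t=1$ or $t=\ln\ln n$, define
$$\rho_n^2(s,J,t)=\bar J^{\frac{4s-1}{4s+1}}\left(\frac{\sqrt\lambda}{n}\right)^{\frac{4s}{4s+1}} . \tag{2.4}$$
Here $\bar J=1$ and $\lambda=\ln n$ if $s\le1/4$. If $s>1/4$, then
$$\bar J=\min(J,J_*),\qquad \lambda=1+\ln(J_*/\bar J),\qquad J_*=t^{1/2}(n/t)^{\frac{q-1}{4s+2q-1}} .$$

**Theorem 2.4** *For any $s,L,\eta>0$ there is a constant $K$ such that, for every sequence $J_n$ in $\{1,2,\dots,\infty\}$,*
$$\liminf_n\ \inf\big\{\mathbb P(\text{reject}):\ \mathbb P\in\mathcal H(s,L,J_n,K\rho_n(s,J_n,t))\big\}\ge1-\eta$$
*in each of the following cases:*

*(i) $t=1$ and $l_0=\lfloor2\log_2n/(4s+2q-1)\rfloor$;*

*(ii) $t=\ln\ln n$ and $l_0$ is arbitrary.*

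*In Case (ii), the constant and the convergence are uniform in $s$ on compact subsets of $(1/4,\infty)$. The theorem also holds if $\widehat\Lambda$ is replaced by any positive constant.*

### 2.4 Optimality

The next theorem shows that Case (i) gives the minimax rate, and that Case (ii) gives the best rate available when $s$ is unknown. For $s\le1/4$ the two rates coincide.

**Theorem 2.5** *Consider any sequence of tests with asymptotic level at most $\alpha$ under each null law in $\mathcal P$, and any sequence $J_n$ in $\{1,2,\dots,\infty\}$. The constants $c$ below depend on neither sequence.*

*(i) For any $s,L,\eta>0$ there is $c>0$ such that*
$$\limsup_n\ \inf\big\{\mathbb P(\text{reject}):\ \mathbb P\in\mathcal H(s,L,J_n,c\rho_n(s,J_n,1))\big\}\le\alpha+\eta .$$

*(ii) For any $1/4<s_1<s_2$ and $L>0$ there is $c>0$ such that*
$$\limsup_n\ \inf_{s_1\le s\le s_2}\inf\big\{\mathbb P(\text{reject}):\ \mathbb P\in\mathcal H(s,L,J_n,c\rho_n(s,J_n,\ln\ln n))\big\}\le\alpha .$$

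*For smoothness above $1/4$, both statements remain true if $X$ is known to be uniform and the errors are known to be $N(0,\bar\sigma^2)$ and independent of $X$.*

## 3 Applications

### 3.1 Practical considerations

With $l_0=0$, the test uses none of $s$, $L$, $J$, $f$ or $\sigma^2$, and it involves no optimization over directions. It computes $O(n^{2q})$ coefficients, which is polynomial for fixed $q$ but costly. Its critical values rest on Chebyshev's inequality and are conservative. We have not studied its behavior in small samples.

Compared with Lavergne and Patilea (2006), we need fewer moments, but we always take the regressors to be bounded, and our statements are not conditional on the design. We make no claim for $q$ growing with $n$.

### 3.2 Special cases

For bounded $J$, the separation rate is $(\sqrt{\ln n}/n)^{2s/(4s+1)}$. This is the usual rate for one regressor, up to a logarithm that cannot be removed. For $s\le1/4$ the same rate holds for all $J$.

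For $s>1/4$ and $J=\infty$, Formula (2.4) gives
$$\rho_n(s,\infty,t)=n^{-\frac{4s+q-1}{8s+4q-2}}\ t^{\frac{4s-1}{16s+8q-4}} .$$
Treating (1.1) only as an $s$-smooth function of $q$ variables leads to the exponent $2s/(4s+q)$. Our exponent is strictly larger for all $q\ge2$, since
$$(4s+q-1)(4s+q)-4s(4s+2q-1)=q(q-1).$$
As $q$ increases, the former exponent tends to zero while ours stays above $1/4$.

Finally, for $s>1/4$, not knowing $s$ costs only a constant factor as long as $J\le n^{(q-1)/(4s+2q-1)}/\ln\ln n$.

## Appendix

We write $\widehat W(y)=\int W(x)e^{-2\pi\mathrm iy'x}dx$ for the Fourier transform of a function $W$. Two lemmas precede the proofs of the theorems.

**Lemma A.1** *There are unit vectors $\beta_B$ such that the following holds, where $k=k_{l\nu}$ and $D_B(\gamma)=1+k\,d(\beta_B,\gamma)$.*

*(i) $\sum_{B\in\mathcal B_{l\nu}}D_B(\gamma)^{-q}\le C$ for every unit vector $\gamma$.*

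*(ii) For each $\nu$ and each unit vector $\beta$, there is a unit vector $\gamma$ such that, for all $l$, $B\in\mathcal B_{l\nu}$ and $M>0$,*
$$\|g(\beta'\cdot)\|_B\le C(q,s,M)\,\|g\|_{(s)}|Q_\nu|^{1/2}k^{-s}D_B(\gamma)^{-M}.$$
*The constant is bounded for $(s,M)$ in compact subsets of $(0,\infty)^2$.*

**Proof.** We may assume $k>1$, since otherwise $\mathcal B_{l\nu}$ is empty. The block with $\omega=0$ occurs only when $k\le2$, and both claims are immediate for it with any $\beta_B$. For every other block, let $\beta_B=\omega/\|\omega\|$ for one of its frequencies.

(i) On the set of unit vectors whose $j$-th coordinate is largest in absolute value, $d(\beta,\gamma)$ is comparable to $\|\beta/\beta_j-\gamma/\gamma_j\|$, with constants depending only on $q$. Blocks with the same $j$ correspond to distinct cells of side $1/k$ in a grid of dimension $q-1$. So for $R\geq 1$, at most $CR^{q-1}$ blocks have $D_B(\gamma)\le R$. Summing over dyadic values of $R$ gives (i).

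(ii) The same comparison shows that each frequency $\omega$ of $B$ satisfies $d(\omega/\|\omega\|,\beta_B)\le C/k$. Also $\|\omega\|\ge k/4$. The distance from $\omega$ to the line $\mathbb R\gamma$ is at least $\|\omega\|\,d(\omega/\|\omega\|,\gamma)/\sqrt2$. Therefore
$$1+\|\omega-y\gamma\|\ge D_B(\gamma)/C\quad\text{for all }y\in\mathbb R. \tag{A.1}$$

Let $W=w_\nu\circ T_\nu$, extended by zero outside the cube. For $a\ge1$ we have $|\Phi^{(a)}(y)|\le C_a\min(y,1-y)^{-a}$. On each side of $Q_\nu$, $\min(y,1-y)$ is comparable to the length of that side. So the derivatives of $W$ of any given order are bounded uniformly in $\nu$, and $|\widehat W(y)|\le C_a(1+\|y\|)^{-a}$ for every $a$.

Assume $\|g\|_{(s)}=1$. Since $T_\nu$ is a contraction, $g(\beta'T_\nu x)=\tilde g(\gamma'x)$ with $\|\tilde g\|_{(s)}\le1$ and a unit vector $\gamma$ depending only on $\beta$ and $\nu$. Multiply $\tilde g$ by a smooth cutoff equal to one on $[-\sqrt q,\sqrt q]$ and supported in $(-2\sqrt q,2\sqrt q)$. Expand the result as $\sum_hd_he^{2\pi\mathrm ihy/P}$, with $P=4\sqrt q$.

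By Jackson's theorem, a periodic function with bounded Hölder norm of order $s$ is uniformly within $CH^{-s}$ of a trigonometric polynomial of degree less than $H$. Hence $\sum_h|d_h|^2\le C$ and $\sum_{|h|\ge Pk/8}|d_h|^2\le Ck^{-2s}$. Moreover,
$$|\langle g(\beta'\cdot),\varphi_{\nu\omega}\rangle|\le\sqrt2\,|Q_\nu|^{1/2}\sum_h|d_h|\,|\widehat W(\omega-h\gamma/P)| .$$
If $|h|<Pk/8$, then $\|\omega-h\gamma/P\|\ge k/8$. Put $d_h^*=k^{-s}|d_h|$ for these $h$, and $d_h^*=|d_h|$ otherwise, so that $\|d^*\|\le Ck^{-s}$. By (A.1) and the decay of $\widehat W$, the last sum is at most
$$CD_B(\gamma)^{-M}\sum_hd_h^*\,(1+\|\omega-h\gamma/P\|)^{-q-1}.$$
The matrix with entries $(1+\|\omega-h\gamma/P\|)^{-q-1}$, indexed by $\omega\in\mathbb Z^q$ and $h\in\mathbb Z$, has bounded row and column sums. It therefore has a bounded operator norm, which proves (ii). ■

Conditionally on $\mathcal S_1$, let $\widehat\delta(x)=\mathbb E(U|X=x)$, $\psi=\widehat\delta f$, and $\Lambda_U=\|(\sigma^2+\widehat\delta^2)f\|_\infty$. For a fixed function $\xi$,
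$$\mathbb E[U\xi(X)]=\langle\psi,\xi\rangle,\qquad \mathbb E[U^2\xi^2(X)]\le\Lambda_U\|\xi\|_2^2 . \tag{A.2}$$
The *$\Lambda$-test* is our test with $\widehat\Lambda$ replaced by a constant $\Lambda$. Its rejection region shrinks as $\Lambda$ increases.

**Lemma A.2** *Given $\Lambda,\eta>0$, there is $\kappa=\kappa(q,\alpha,\Lambda,\eta)$ with the following property. Fix $\mathcal S_1$ such that $\Lambda_U\le\Lambda$. Then the $\Lambda$-test rejects with conditional probability at least $1-5\eta$ if, for some $l\le l_n$, either*

*(a) $\|\psi\|_{B_l^+}^2\ge\kappa\sqrt{t_l2^{lq}}/n$, or*

*(b) for some integer $p\ge1$, at least $\sqrt{t_lN_l}\,e^{-p}$ blocks $B\in\mathcal B_l$ satisfy $\|\psi\|_B^2\ge\kappa\sqrt{p2^l}/n$.*

**Proof.** *Testing one instrument.* Given the first three subsamples, the group means in Step 4 have variance at most $2R(\xi)\Lambda/n$. Suppose that
$$\langle\psi,\xi\rangle^2\ge K_0R(\xi)/n . \tag{A.3}$$
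For $K_0=K_0(\Lambda,\eta)$ large, each group mean fails to exceed the threshold with probability at most $\eta/2$. By Markov's inequality, $\xi$ is then significant with probability at least $1-\eta$.

*Learning one instrument.* Let $\vartheta_B=\langle\psi,\xi_B\rangle$, $c_B=\mathbb E\widehat c_B$, and $b=\|c_B\|=\|\psi\|_B$. Then $\vartheta_B=\widehat c_B'c_B/\|\widehat c_B\|$. By (2.1) and (A.2),
$$\mathbb E\|\widehat c_B-c_B\|^2\le|B|\Lambda/n,\qquad\operatorname{Var}(\widehat c_B'c_B)\le\Lambda b^2/n .$$
If $nb^2\ge8\Lambda/\eta$, it follows that with probability at least $1-\eta$,
$$\vartheta_B\ge\frac{b^2/2}{b+\{2|B|\Lambda/(n\eta)\}^{1/2}},\qquad\text{hence}\qquad\vartheta_B^2\ge C^{-1}\min(b^2,\,nb^4/|B|). \tag{A.4}$$

All instruments of level $l$ have $R(\xi)\le C(l+1)$. Under (a) with $\kappa$ large, (2.2) and (A.4) thus give (A.3) for $\xi_{B_l^+}$. Under (b) with $p>l$, there is at least one block with $b^2\ge\kappa\sqrt{(l+1)2^l}/n$, and (A.3) follows in the same way for its instrument.

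*Combining instruments.* It remains to treat (b) with $p\le l$. Put $u=p/n$, and let $K_1$ be a large constant to be chosen. By (A.4), for $\kappa$ large, each block counted in (b) has $\vartheta_B^2\ge K_1u$ with probability at least $1-\eta$. With probability at least $1-2\eta$, this holds for at least half of them. In that case
$$\Theta:=\sum_{B\in\mathcal B_l}\vartheta_B^{2p}\ge\tfrac12\sqrt{t_lN_l}\,(K_1u/e)^p. \tag{A.5}$$
Fix such an $\mathcal S_2$. If some $\xi_B$ with $B\in\mathcal B_l$ satisfies (A.3), we are done. Otherwise $\max_B\vartheta_B^2\le C(l+1)/n$. From here on, $C$ does not depend on $K_1$.

In Step 3, each vector of group means has mean $\vartheta$. By (2.1) and (A.2), its covariance matrix $\Gamma$ satisfies $\|\Gamma\|\le4\Lambda u$. The matrix with entries $\Gamma_{BB'}^a$ is a principal submatrix of $\Gamma^{\otimes a}$, so its norm is at most $(4\Lambda u)^a$. By independence of the groups, $\mathbb E(v'\vartheta)=\Theta$ and
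$$\operatorname{Var}(v'\vartheta)=\sum_{a=1}^{2p-1}\binom{2p-1}{a}\sum_{B,B'}(\vartheta_B\vartheta_{B'})^{2p-a}\Gamma_{BB'}^a\le V:=\sum_B(\vartheta_B^2+4\Lambda u)^{2p}.$$
Also $\mathbb E\|v\|^2\le V/(4\Lambda u)$.

The inequality $y\le e^y$ and the bounds $N_l\ge2^l$ and $t_l\le C(l+1)$ give
$$\{(l+1)/p\}^p\le8^pe^{(l+1)/8}\le C8^p\sqrt{N_l/t_l}.$$
Consequently,
$$t_lV\le4^pt_l\Big\{\Theta\max_B\vartheta_B^{2p}+|\mathcal B_l|(4\Lambda u)^{2p}\Big\}\le C^p\Big\{\Theta\sqrt{t_lN_l}\,u^p+t_lN_lu^{2p}\Big\}.$$
By (A.5), taking $K_1$ large makes $t_lV/\Theta^2$ as small as we wish, uniformly in $p$ and $l$. Then, with probability at least $1-2\eta$, we have both $v'\vartheta\ge\Theta/2$ and $\|v\|^2\le V/(4\Lambda u\eta)$. On this event, for $K_1$ large,
$$\langle\psi,\xi_{l,p}\rangle^2=\frac{(v'\vartheta)^2}{\|v\|^2}\ge\frac{\eta\Lambda u\,\Theta^2}{V}\ge\frac{2K_0t_lp}{n}\ge \frac{K_0(t_l+p)}{n}.$$
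This is (A.3). The failure probabilities add up to at most $5\eta$. ■

We also need a property of $\mathcal M$. Given $\mathcal S_1$, the variances of the $M_n$ cell averages sum to at most $M_n^4/n\to0$. Hence, for $V=1$ or $V=U^2$, and uniformly over all laws,
$$\mathcal M(V)=\max_IM_n\int_I\mathbb E[\min(V,M_n)\,|\,X=x,\mathcal S_1]\,f(x)\,dx+o_{\mathbb P}(1). \tag{A.6}$$

**Proof of Theorem 2.2.** Let $\varepsilon=Y-m(X)$, $A=\mathbb E(ZZ')$, and
$$\Lambda_1=3\alpha^{-1}\|f\|_\infty\|\sigma^2f\|_\infty\operatorname{tr}(A^{-1}A_0).$$
We first consider the $\Lambda$-test with $\Lambda\ge\Lambda_1$. Since $A\preceq\|f\|_\infty A_0$, we have $\Lambda\ge3\|\sigma^2f\|_\infty$. As $\|\widehat\delta\|_\infty=o_{\mathbb P}(1)$, it follows that $\Lambda_U\le\Lambda$ with probability tending to one.

Let $S=n^{-1/2}\sum_{i\in\mathcal S_1}Z_i\varepsilon_i$. With probability tending to one,
$$n\|\psi\|_2^2\le\|f\|_\infty S'\widehat A^{-1}A\widehat A^{-1}S\le\tfrac32\|f\|_\infty S'A^{-1}S .$$
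Moreover $\mathbb E(S'A^{-1}S)\le\|\sigma^2f\|_\infty\operatorname{tr}(A^{-1}A_0)$. So $\mathbb P(n\|\psi\|_2^2>\Lambda)\le\alpha/2+o(1)$.

Suppose now that $\Lambda_U\le\Lambda$ and $n\|\psi\|_2^2\le\Lambda$, and condition on the first three subsamples. By (A.2) and Chebyshev's inequality, each group mean in Step 4 exceeds its threshold with probability at most $2/81$. An instrument with $R$ groups is therefore significant with probability at most $2^R(2/81)^{R/2}\le e^{-R}$. Summing over all instruments gives at most $3\sum_le^{-t_l}\le3\alpha/8$. Thus the $\Lambda$-test has asymptotic level at most $\alpha$.

On $\mathcal P$ we have $A\succeq\underline fA_0$. The constant in the theorem then bounds $\Lambda_1$, and all the above convergences are uniform. This proves the second claim.

For the first claim, it remains to show that $\mathbb P(\widehat\Lambda\ge\Lambda_1)\to1$. For fixed $T\le M_n$,
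$$\min(U^2,M_n)\ge\min(\varepsilon^2,T)-2\sqrt T\,\|\widehat\delta\|_\infty .$$
Let $g_T(x)=\mathbb E[\min(\varepsilon^2,T)|X=x]f(x)$. The step functions formed by the cell averages of $g_T$ converge to $g_T$ in $L^1$. The lower limit of their maxima is therefore at least $\|g_T\|_\infty$, which increases to $\|\sigma^2f\|_\infty$ as $T\to\infty$. By (A.6), $\mathcal M(U^2)\ge\|\sigma^2f\|_\infty-o_{\mathbb P}(1)$. Likewise $\mathcal M(1)\ge\|f\|_\infty-o_{\mathbb P}(1)$. Since $\widehat A\to A$ in probability, the result follows. ■

**Proof of Theorem 2.3.** Under $H_{1n}$, $\widehat\theta-\theta_0=O_{\mathbb P}(n^{-1/2})$, so $\|\psi/r_n-\delta f\|_2=o_{\mathbb P}(1)$. By (2.1), there is a fixed $l$ such that $B=B_l^+$ satisfies $\|\delta f\|_B>0$. The finitely many functions $\varphi_{\nu\omega}$ indexed by $B$ are bounded, and $t_l$ is bounded in $n$. Hence $\widehat c_B/r_n$ converges in probability to the coefficient vector of $\delta f$. Each group mean of $U\xi_B(X)$ in Step 4 then equals $r_n\{\|\delta f\|_B+o_{\mathbb P}(1)\}$.

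By (A.6), $\widehat\Lambda=O_{\mathbb P}(1+M_nr_n^2)$. The threshold is thus $O_{\mathbb P}(n^{-1/2}+r_n\sqrt{M_n/n})=o_{\mathbb P}(r_n)$. ■

For the last two proofs, write $J=J_n$ and $\rho=\rho_n(s,J,t)$, and define
$$k=\Big(\frac{n}{\bar J^2\sqrt\lambda}\Big)^{\frac2{4s+1}},\quad\tau^2=\frac{\sqrt{\lambda k}}n,\qquad\text{so that}\qquad k^{-s}=\bar J\tau,\quad\rho^2=\bar J\tau^2. \tag{A.7}$$
For $s>1/4$, let $k_*=(n/t)^{2/(4s+2q-1)}$. Then $tk_*^{q-1}=J_*^2=\bar J^2e^{2\lambda-2}$ and $k/k_*=(e^{2\lambda-2}/\sqrt\lambda)^{2/(4s+1)}$. It follows that
$$k_*\le k\le k_*e^{2\lambda},\qquad\bar Je^{\lambda-1}\le\sqrt{tk^{q-1}}\le\bar Je^{q\lambda}. \tag{A.8}$$

**Proof of Theorem 2.4.** Write $m(X)=Z'\theta+\delta(X)$ with $\delta\in\mathcal G(s,L,J)$, so that $|\delta|\le L$. With probability tending to one, uniformly over the alternatives, $\widehat A\succeq\underline fA_0/2$ and $\|\widehat\theta-\theta\|\le C$. On the cube, an affine function with bounded coefficients is a single-index function whose link has bounded Hölder norm. On this event we therefore have $\widehat\delta\in\mathcal G(s,C,J+1)$ and $\Lambda_U\le C$.

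By (A.6), there is a constant $\Lambda$ that bounds both $\Lambda_U$ and $\widehat\Lambda$ with probability tending to one uniformly. It is thus enough to study the $\Lambda$-test.

We apply Lemma A.2 with $\eta/5$ in place of $\eta$. Under the alternative, $\int\widehat\delta^2f\ge K^2\rho^2$. Put $a_B=\|\widehat\delta\|_B$ and $b_B=\|\psi\|_B$. By Lemma 2.1(i), it suffices to show that if (a) and (b) fail for all $l\le l_n$, then
$$\sum_{l\ge0}E_l\le C\rho^2,\qquad\text{where }E_l=\sum_{B\in\mathcal B_l}\min(a_B,b_B)^2 . \tag{A.9}$$
By Lemma 2.1(ii) with $r=1$, the levels $l>l_n$ contribute at most $Cn^{-4s}\le C\rho^2$.

*Case $s\le1/4$.* Choose an integer $p\le C\ln n$ such that $\sqrt{t_lN_l}\,e^{-p}\le1$ for all $l\le l_n$. Since (b) fails, $b_B^2\le C2^{l/2}\sqrt{\ln n}/n$ for all blocks of these levels. Lemma 2.1(iii) then gives (A.9).

*Case $s>1/4$.* Let $l_1=\lfloor\log_2k\rfloor\le l_n$ and $j=l-l_1$. In both cases of the theorem, $t_l\le Ct(1+|l-\log_2k_*|)$ for $l\le l_n$. By (A.8), this gives $t_l\le Ct(\lambda+|j|)$. Set
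$$p_l=\lceil2q(\lambda+|j|)\rceil,\qquad\tau_l^2=\kappa\sqrt{p_l2^l}/n\le C\tau^2(1+|j|)^{1/2}2^{j/2}.$$
For any $0<r\le1$,
$$E_l\le\sum_{B\in\mathcal B_l}b_B^2\,\mathbb I(b_B\ge\tau_l)+\tau_l^{2-r}\sum_{B\in\mathcal B_l}a_B^r. \tag{A.10}$$

In the first sum, group the blocks according to the integer $p\ge p_l$ for which $\kappa\sqrt{p2^l}\le nb_B^2<\kappa\sqrt{(p+1)2^l}$. Since (b) fails, this sum is at most
$$\sum_{p\ge p_l}\frac{\kappa\sqrt{(p+1)2^l}}{n}\sqrt{t_lN_l}\,e^{-p}\le\frac Cn\sqrt{t_l2^{lq}}\,e^{-p_l/2}\le C\rho^2(1+|j|)^{1/2}(\sqrt2/e)^{q|j|}.$$
The last inequality uses (A.7) and (A.8). These bounds sum over $j$ to at most $C\rho^2$.

For the second term of (A.10), we use Lemma 2.1(ii) and (A.7). When $j>0$, take $r=1$. The term is at most
$$C\tau k^{-s}(1+j)^{1/4}2^{j(1/4-s)}=C\rho^2(1+j)^{1/4}2^{j(1/4-s)},$$
which is summable because $s>1/4$. When $j\le0$ and $J\le J_*$, take $r=1/(4s+1)$, so that $(2-r)/4-sr=1/4$. The term is at most
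$$C\tau^{2-r}\bar J^{1-r}k^{-sr}(1+|j|)^{1/2}2^{j/4}=C\rho^2(1+|j|)^{1/2}2^{j/4},$$
which is again summable.

There remain the levels with $j\le0$ when $J>J_*$. In that case $\lambda=1$ and $k=k_*$. Since (a) fails,
$$\sum_{l\le l_1}E_l\le\|\psi\|^2_{B_{l_1}^+}\le C\sqrt{tk^q}/n=C\rho^2 .$$
This proves (A.9). All constants are bounded when $s$ stays in a compact subset of $(1/4,\infty)$. ■

**Proof of Theorem 2.5.** Let $X$ be uniform. For $|\delta|<\bar\sigma$, let $\mathbb P_\delta$ be the law under which $Y=\pm\bar\sigma$ with conditional probabilities $\{1\pm\delta(X)/\bar\sigma\}/2$. Then $\mathbb P_\delta\in\mathcal P$, its regression function is $\delta$, and $\mathbb P_0$ is a null law. The likelihood ratios $\mathcal L_\delta$ of the whole sample satisfy
$$\mathbb E_0(\mathcal L_\delta\mathcal L_{\tilde\delta})=(1+\langle\delta,\tilde\delta\rangle/\bar\sigma^2)^{4n}\le\exp(4n\langle\delta,\tilde\delta\rangle/\bar\sigma^2). \tag{A.11}$$
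If $\mathcal L$ is the average of $\mathcal L_\delta$ under a prior, the average power of any test exceeds its rejection probability under $\mathbb P_0$ by at most $(\mathbb E_0\mathcal L^2-1)^{1/2}$.

We take $t=1$ in Part (i) and $t=\ln\ln n$ in Part (ii). In the latter case, all bounds below are uniform in $s\in[s_1,s_2]$. Note that $k$ grows at least like a power of $n$, that $\lambda\le C\ln n$, and that
$$\bar J^2/k^{q-1}\le Cte^{-\lambda/2}. \tag{A.12}$$
For $s>1/4$ this follows from (A.8), and for $s\le1/4$ from $k\ge\sqrt n$.

*A family of single-index functions.* Fix a real Schwartz function $\phi$ with $\int\phi^2=1$ and with $\widehat\phi$ supported in $\{1/8\le|y|\le1/4\}$. Let $k_0=\lceil k\rceil$ and
$$\phi_0(y)=\sum_{j\in\mathbb Z}\phi(k_0(y+j))=k_0^{-1}\sum_{j\in\mathbb Z}\widehat\phi(j/k_0)e^{2\pi\mathrm ijy}.$$
Let $\mathcal U=(8/k_0)\mathbb Z^{q-1}\cap[0,1]^{q-1}$, so that $|\mathcal U|\ge(k/8)^{q-1}$. For $u\in\mathcal U$ and $1\le i\le k_0$, put $h_{ui}(x)=\phi_0((1,u')x-i/k_0)$.

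Integrating first in $x_1$ gives $\|h_{ui}\|_2^2=\int_0^1\phi_0^2\ge1/(2k_0)$ for large $n$. The decay of $\phi$ gives
$$\sup_y\sum_{i=1}^{k_0}|\phi_0^{(a)}(y-i/k_0)|\le C_ak^a\quad(a\ge0),\qquad\int_0^1|\phi_0|\le C/k. \tag{A.13}$$

We claim that the Gram matrix $G$ of the $h_{ui}$ satisfies $\|G\|\le C/k$. The frequencies $j(1,u')'$, with $k_0/8\le|j|\le k_0/4$ and $u\in\mathcal U$, are at mutual distance at least one. Choose a nonnegative Schwartz function that is at least one on the cube and whose Fourier transform is supported in the open unit ball. The exponentials with the above frequencies are orthogonal for this weight. Hence
$$\Big\|\sum_{u,i}c_{ui}h_{ui}\Big\|_2^2\le C\sum_u\int_0^1\Big\{\sum_ic_{ui}\phi_0(y-i/k_0)\Big\}^2dy\le\frac Ck\sum_{u,i}c_{ui}^2,$$
where the last step uses the Cauchy-Schwarz inequality and (A.13). This proves the claim.

*The prior.* Let $J_0=\lfloor\bar J\rfloor$. By (A.12), for large $n$ the set $\mathcal U$ contains $J_0$ disjoint groups of equal size at least $|\mathcal U|/(2J_0)$. Draw one element uniformly from each group, independently, and call the resulting set $S$. With independent symmetric signs $\zeta_{ui}$ and a small constant $c_0>0$, put
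$$\delta=a_0\sum_{u\in S}\sum_i\zeta_{ui}h_{ui},\qquad a_0=c_0\tau=c_0k^{-s}/\bar J .$$
By (A.13), each link has Hölder norm at most $Ca_0k^s$. So $\delta\in\mathcal G(s,L,J)$ when $c_0$ is small, and $\|\delta\|_\infty\le Ck^{-s}\to0$.

Given $S$, the variable $\|\delta\|_2^2$ has mean at least $a_0^2J_0/2$ and variance at most $2a_0^4J_0k_0\|G\|^2\le Ca_0^4J_0/k$. The squared norm of the projection of $\delta$ on the affine functions has mean at most $(q+1)a_0^2\|G\|\le Ca_0^2/k$. Thus, on an event $\mathcal E$ whose probability tends to one, the squared distance from $\delta$ to the affine functions is at least $a_0^2J_0/8\ge c_0^2\rho^2/16$.

Let $\mathcal L_s$ be the average likelihood ratio under the prior conditioned on $\mathcal E$. This conditioned prior is supported on $\mathcal H(s,L,J,c_0\rho/4)$.

*The second moment.* Take an independent copy $(\tilde S,\tilde\zeta)$ of $(S,\zeta)$. Let $H$ be the submatrix of $G$ with rows indexed by $u\in S$ and columns by $\tilde u\in\tilde S$. Let $b=4na_0^2/\bar\sigma^2\le Cc_0^2\sqrt{\lambda k}$. By (A.11),
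$$\mathbb E_0\mathcal L_s^2\le(1+o(1))\,\mathbb E\exp(b\,\zeta'H\tilde\zeta).$$
Since $\cosh x\le e^{x^2/2}$, replacing first $\zeta$ and then $\tilde\zeta$ by standard normal vectors can only increase this expectation. Let $\varsigma_j$ be the singular values of $H$. As $b\|G\|\to0$, we get for large $n$
$$\mathbb E\big[\exp(b\,\zeta'H\tilde\zeta)\,\big|\,S,\tilde S\big]\le\prod_j(1-b^2\varsigma_j^2)^{-1/2}\le\exp\Big(b^2\sum_j\varsigma_j^2\Big)=\exp\Big(\sum_{u\in S}y_u\Big),$$
where $y_u=b^2\sum_{\tilde u\in\tilde S}\sum_{i,i'}\langle h_{ui},h_{\tilde ui'}\rangle^2$.

Every row and column of $G$ has norm at most $\|G\|$. With $\bar y=b^2k_0\|G\|^2\le Cc_0^4\lambda$, we therefore have $y_u\le\bar y$ and $\sum_{u\in\mathcal U}y_u\le J_0\bar y$. Convexity gives $e^{y_u}-1\le y_u(e^{\bar y}-1)/\bar y$. By independence across groups,
$$\mathbb E\Big[\exp\Big(\sum_{u\in S}y_u\Big)\,\Big|\,\tilde S\Big]\le\exp\Big\{\frac{2J_0}{|\mathcal U|}\sum_{u\in\mathcal U}(e^{y_u}-1)\Big\}\le\exp\Big\{\frac{2J_0^2}{|\mathcal U|}(e^{\bar y}-1)\Big\}.$$
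For $0\le x\le1/4$, we have $e^{-\lambda/2}(e^{x\lambda}-1)\le x\lambda e^{-\lambda/4}\le2x$. Together with (A.12), this yields, for small $c_0$,
$$\mathbb E_0\mathcal L_s^2\le(1+o(1))\exp(Cc_0^4t). \tag{A.14}$$
Part (i) follows by taking $t=1$ and $c_0$ small.

*Unknown smoothness.* The scale $k=k(s)$ is continuous in $s$, and
$$\ln k(s)=\max\Big\{\frac{2\ln(n/J^2)}{4s+1},\ \frac{2\ln n}{4s+2q-1}\Big\}+O(\ln\ln n),$$
where the first entry is $-\infty$ if $J=\infty$. The maximum at $s_2$ is at most $(4s_1+2q-1)/(4s_2+2q-1)$ times the maximum at $s_1$. Hence $\ln k(s_1)-\ln k(s_2)\ge(\ln n)/C$.

We can thus choose $R\ge(\ln n)/C$ values of $s$ in $[s_1,s_2]$ for which the $k(s)$ are distinct powers of four. Functions drawn from two of the corresponding priors have disjoint integer frequencies in $x_1$, so they are orthogonal. By (A.11) and (A.14), the average $\mathcal L$ of the $R$ ratios $\mathcal L_s$ satisfies
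$$\mathbb E_0\mathcal L^2\le1+(1+o(1))(\ln n)^{Cc_0^4}/R .$$
This tends to one when $c_0$ is small, which proves Part (ii).

*Normal errors.* For $s>1/4$, we have $\rho^2\le\sqrt{\lambda t}\,n^{-(4s+q-1)/(4s+2q-1)}$, so $n\rho^4\ln n\to0$. The fourth moment bound for sums of independent signs and (A.13) give $\mathbb E\int\delta^4\le C(a_0^2J_0)^2\le C\rho^4$. We may therefore add the condition $\int\delta^4\le1/(n\ln n)$ to the event $\mathcal E$.

With $N(0,\bar\sigma^2)$ errors, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that, for $\delta$ and $\tilde\delta$ in $\mathcal E$,
$$\mathbb E_0(\mathcal L_\delta\mathcal L_{\tilde\delta})=\Big(\int e^{\delta\tilde\delta/\bar\sigma^2}\Big)^{4n}\le(1+o(1))\exp(4n\langle\delta,\tilde\delta\rangle/\bar\sigma^2).$$
This replaces (A.11), and the preceding second moment bounds change only by a factor $1+o(1)$. ■

## REFERENCES

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8**, 577–606.

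Barron, A.R. (1994). Approximation and estimation bounds for artificial neural networks. *Machine Learning* **14**, 115–133.

Bierens, H.J., and W. Ploberger (1997). Asymptotic theory of integrated conditional moment tests. *Econometrica* **65**, 1129–1151.

Candès, E.J. (2003). Ridgelets: estimating with ridge functions. *Ann. Statist.* **31**, 1561–1599.

Escanciano, J.C. (2006). A consistent diagnostic test for regression models using projections. *Econometric Theory* **22**, 1030–1051.

Friedman, J.H., and W. Stuetzle (1981). Projection pursuit regression. *J. Amer. Statist. Assoc.* **76**, 817–823.

Gayraud, G., and Yu.I. Ingster (2012). Detection of sparse additive functions. *Electron. J. Statist.* **6**, 1409–1448.

Guerre, E., and P. Lavergne (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* **18**, 1139–1171.

Härdle, W., and E. Mammen (1993). Comparing nonparametric versus parametric regression fits. *Ann. Statist.* **21**, 1926–1947.

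Horowitz, J.L., and V.G. Spokoiny (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica* **69**, 599–631.

Ingster, Yu.I., and O. Lepski (2003). Multichannel nonparametric signal detection. *Math. Methods Statist.* **12**, 247–275.

Ingster, Yu.I., and I.A. Suslina (2003). *Nonparametric goodness-of-fit testing under Gaussian models.* Springer, New York.

Janková, J., R.D. Shah, P. Bühlmann and R.J. Samworth (2020). Goodness-of-fit testing in high dimensional generalized linear models. *J. Roy. Statist. Soc. B* **82**, 773–795.

Kotekal, S., and C. Gao (2023). Minimax signal detection in sparse additive models. arXiv:2304.09398.

Lavergne, P., and V. Patilea (2006). One for all and all for one: Dimension reduction for regression checks. Working paper. Revised as: One for all and all for one: Regression checks with many regressors, *J. Bus. Econom. Statist.* **30** (2012), 41–52.

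Lavergne, P., and V. Patilea (2008). Breaking the curse of dimensionality in nonparametric testing. *J. Econometrics* **143**, 103–122.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

Lepski, O., and V. Spokoiny (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli* **5**, 333–358.

Li, L., and L. Zhu (2017). Specification testing for regressions: an approach bridging between local smoothing and global smoothing methods. arXiv:1710.05263.

Nemirovsky, A.S., and D.B. Yudin (1983). *Problem complexity and method efficiency in optimization.* Wiley, New York.

Parhi, R., and R.D. Nowak (2021). Near-minimax optimal estimation with shallow ReLU neural networks. arXiv:2109.08844.

Sang, S., S.-B. Lin and X. Zhu (2026). Spectral regularization for regression specification testing. arXiv:2611.41238.

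Siegel, J.W., and J. Xu (2021). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

Spokoiny, V.G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24**, 2477–2498.

Takeishi, S. (2026). Gradient descent updates for a projection-based test of regression specification. arXiv:2612.40192.

Tan, F., S. Tang and L. Zhu (2026). Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and $p$-value combination. arXiv:2601.00541.

Zheng, J.X. (1996). A consistent test of functional form via nonparametric estimation techniques. *J. Econometrics* **75**, 263–289.
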